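# Honest Forests on Groups Learned from the Same Sample: Asymptotic Normality and an Information Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy-relevant groups are often learned from the same outcomes that are later used to estimate policy effects. Limit theorems for honest forests, including the multivariate theorem of Nareklishvili (2023), treat the groups as fixed. I remove this restriction. The forest is honest, regular and random-split, with subsamples of size $s=N^\beta$, $0<\beta<1$. It has fixed numbers of outcomes and of group components ($G$), subject to density, smoothness and moment conditions. Suppose an arbitrary algorithm learns the groups from the full sample, and its output carries $o(s/\log^{3G+2}N)$ bits of information about that sample. Then the studentized forest at a randomly drawn new individual is asymptotically normal, conditionally on the learned groups, around a weighted average of group effects. The groups need not converge. The threshold is sharp up to the logarithmic factor: $D$ bits with $D/s\to\infty$ can drive coverage to zero. For partial least squares, under further distributional conditions, I also prove normality at fixed individuals.

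## 1 Introduction

A policymaker who runs an experiment with many covariates and several outcomes rarely knows in advance which groups respond to the policy. Nareklishvili (2023) looks for them in two steps. Partial least squares (PLS) compresses the covariates into a few components, and an honest forest is then grown on those components. The main conclusion of that paper, drawn from its Theorem 6.1, is that the vector-valued forest $\mathcal F$ satisfies

$$\Sigma^{-1/2}(\mathcal F-\mu)\xrightarrow{d}\mathcal N(0,I), \tag{1}$$

where $\mu$ is its mean and $\Sigma$ is the covariance of its Hájek projection.

The argument needs the pairs (group value, outcome) to be i.i.d., as they are when the group map is fixed beforehand. In Algorithm 1 of that paper, however, PLS is fitted before the sample is divided. Every outcome then affects every group value, and with it every split, so honesty is lost. Consistency of the first stage does not by itself repair the argument, because a tree is a discontinuous function of its inputs.

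I prove asymptotic normality when both stages use all $N$ observations. All results assume the conditions of Section 4.1 on the trees and on the learned groups.

First, the groups may come from any algorithm whose output has mutual information $o(s/\log^{3G+2}N)$ with the sample (Theorem 4.2). Normality then holds at a randomly drawn individual, conditionally on the groups, with a closed-form covariance estimator. For $\beta$ near one, the first stage may extract almost as many bits as there are observations.

Second, for PLS I obtain normality at fixed individuals (Theorem 4.3). This covers several components when the covariate dimension $D$ is fixed and the data have an absolutely continuous part and enough moments. In that case (1) itself holds (Corollary 4.1). It also covers the leading component for $D\le s^{1-\epsilon}$, given sub-Gaussian covariates and outcomes with all moments and a Gaussian noise component.

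Third, the order $s$ cannot be exceeded (Theorem 4.4). In a Gaussian model without signal, coverage tends to zero once $D/s\to\infty$. This happens both for PLS and for a version that keeps only the $D$ signs of its weights.

## 2 Related Literature

Mentch and Hooker (2016) and Wager and Athey (2018) prove asymptotic normality of subsampled forests, and Peng et al. (2022) add rates. Joint limits are obtained by Li (2020) for several test points and by Näf et al. (2023) for Hilbert-valued outcomes. Ritzwoller and Syrgkanis (2026) treat high-dimensional vectors of predictions. In all of these, the coordinates on which the trees split are fixed in advance.

The closest work is Nareklishvili (2023), together with Nareklishvili et al. (2022). The latter allow $D=N^\psi$, $\psi<1$, and appeal to fixed-covariate theory conditionally on the PLS components. The results below show that $\psi=\beta$ is the worst-case boundary for this step.

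Mammen et al. (2012) and Forzani et al. (2023) study regression on estimated covariates. They use smooth kernels and a first stage that converges at a given rate. Cattaneo et al. (2019) find a leave-in bias in two-step estimators with about $\sqrt N$ covariates, and Theorem 4.4 exhibits a local bias of the same kind. Chen et al. (2022) and Juergens (2026) avoid cross-fitting for nuisance functions that enter orthogonal scores.

Measuring data reuse by information is due to Dwork et al. (2015), Russo and Zou (2016) and Xu and Raginsky (2017). Zrnic and Jordan (2023) widen intervals according to the stability of the selection. Banerjee (2026) keeps nominal coverage when the information is asymptotically negligible. Here the information may diverge polynomially, and the intervals are not widened. To my knowledge this is new for forests.

Several tools are borrowed.

- The local region in Lemma 4.1 follows the potential nearest neighbors of Lin and Jeon (2006). Its diameter bound adapts Meinshausen (2006) and Wager and Athey (2018).
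- Lemma 4.3 is a form of the decompositions of Efron and Stein (1981) and Bloznelis and Götze (2001).
- Leaving part of a sample unobserved is a device from conditional limit theory (Diaconis and Freedman, 1988).
- Appendix A.6 uses Nummelin splitting, as in Bally and Caramellino (2016), and the score identity of Stam (1959). Appendix A.7 uses a max-information transfer, as in Dwork et al. (2015).

## 3 Problem Formulation

### 3.1 Data-Driven Groups

The observations $O_1,\dots,O_N$ are i.i.d. with law $\mathsf P$, which may depend on $N$. Each contains covariates $X_i\in\mathbb R^D$ and a response $Y_i\in\mathbb R^M$. All spaces are standard Borel and all maps are measurable.

A possibly randomized first stage computes $\hat\eta$ from the whole sample. It determines the group values
$$Z_i=g_{\hat\eta}(X_i)\in[0,1]^G .$$
The dimensions $G$ and $M$ are fixed. I assume that the first stage treats the observations symmetrically, which can be arranged by shuffling them. The law $Q_\eta$ of the sample given $\hat\eta=\eta$ is then exchangeable, but in general it is not a product.

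For fixed $\eta$ and a fresh observation from $\mathsf P$, put
$$\theta_\eta(z)=\mathbb E[Y\mid g_\eta(X)=z],\qquad V_\eta(z)=\operatorname{Var}(Y\mid g_\eta(X)=z).$$

Consider an experiment with raw outcomes $\tilde Y_i$ and a binary policy $P_i$, randomized with known probability $p_0\in(0,1)$. Take the transformed outcome $Y_i=\tilde Y_i\{P_i/p_0-(1-P_i)/(1-p_0)\}$ (Athey and Imbens, 2016). Then $\theta_{\hat\eta}(z)$ is the average policy effect in the learned group $z$.

The test point $\hat\gamma\in[0,1]^G$ is a function of $\hat\eta$ and possibly of an independent variable. Examples are a constant, $g_{\hat\eta}(x_0)$ for a fixed individual $x_0$, and $g_{\hat\eta}(X_0)$ for a new random individual.

### 3.2 The Forest

Let $s=\lfloor N^\beta\rfloor$ with $0<\beta<1$. A tree orders a subsample $S$ of size $s$ at random. The last $\lfloor s/2\rfloor$ elements form $S^{est}$ and the rest form $S^{tr}$. Splits are axis-aligned and nodes are closed boxes. A point that lies on a cut is sent by the rule to one of the two children.

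The tree predicts the mean response of the estimation observations in the leaf of the test point. Let $w_i(S)$ be the weight of $Y_i$ in this prediction, averaged over the randomization. Let $w_i$ be the average of $w_i(S)$ over all $S$. Then $0\le w_i\le s/N$ and $\sum_iw_i=1$. Define

$$\mathcal F=\sum_iw_iY_i,\qquad \bar\theta=\sum_iw_i\theta_{\hat\eta}(Z_i),\qquad \hat\Sigma=\sum_iw_i^2(Y_i-\mathcal F)(Y_i-\mathcal F)^T. \tag{2}$$

As in Nareklishvili (2023), $\mathcal F$ is the forest with infinitely many trees.

## 4 Asymptotic Properties

### 4.1 Assumptions

**Assumption 4.1 (Honesty).** *The splits and the routing of points depend only on $\eta$, $(Z_i)_{i\in S}$, $(O_i)_{i\in S^{tr}}$ and independent randomization.*

**Assumption 4.2 (Regular Random-Split Trees).** *There are $\alpha,\pi>0$ and $k\ge1$ such that the following hold for every input.*

1. *Each split sends at least a fraction $\alpha$ of the node's estimation observations to each child.*
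2. *Each node with at least $2k$ estimation observations is split. Given the ordered subsample and the splits above the node, each coordinate is chosen with probability at least $\pi/G$.*

No continuity of the splitting rule is required. Next, fix $C_0\ge1$ and $\delta\in(0,2]$.

**Definition 4.1 (Regular Groups).** *The pair $(\eta,\gamma)$ is regular if the following hold under $\mathsf P$.*

1. *$g_\eta(X)$ has a density that is at most $C_0$. This density is at least $1/C_0$ at points of the cube within sup-distance $1/C_0$ of $\gamma$.*
2. *For all $z$, $\ |\theta_\eta(z)-\theta_\eta(\gamma)|\le C_0|z-\gamma|$, $\ V_\eta(z)\succeq I/C_0$, and $\mathbb E[|Y|^{2+\delta}\mid g_\eta(X)=z]\le C_0$.*

*Write $\mathcal R$ for the event that $(\hat\eta,\hat\gamma)$ is regular.*

Relative to Assumption 6.3 of Nareklishvili (2023), I add a $2+\delta$ moment and a nonsingular conditional covariance. The lower bound on the density is only local, and $V_\eta$ need not be continuous. The local bound admits nondegenerate Gaussian scores mapped to the cube by the logistic function.

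Below, $c$ and $C$ are positive constants that do not depend on $N$, $\eta$ or $\gamma$, and $N$ is large.

### 4.2 Local Leakage and Asymptotic Normality

Let $\Phi$ be the standard Gaussian law on $\mathbb R^M$, and define
$$\Delta(\eta,\gamma)=\sup_{\mathcal C\text{ convex}}\Big|Q_\eta\big(\hat\Sigma\succ0,\ \hat\Sigma^{-1/2}(\mathcal F-\bar\theta)\in\mathcal C\big)-\Phi(\mathcal C)\Big|.$$
The forest is **conditionally normal** at $\hat\gamma$ if $1_{\mathcal R}\,\Delta(\hat\eta,\hat\gamma)\to0$ in probability. When $\mathbb P(\mathcal R)\to1$, this implies $\hat\Sigma^{-1/2}(\mathcal F-\bar\theta)\xrightarrow{d}\mathcal N(0,I)$.

Set
$$\ell=\log N,\qquad v=\ell/s,\qquad r=\lceil N/\ell^{2G+1}\rceil,\qquad n=N-r,$$
$$d(z)=\prod_{j\le G}|z_j-\gamma_j|,\qquad K_\gamma(z)=\min\{1,v/d(z)\}.$$
The last $r$ observations are set aside only in the proofs. For $t\ge v$, the set $\{d\le t\}$ has volume at most $Ct\ell^{G-1}$. Integrating over level sets gives

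$$\int K_\gamma(z)\,dz\le C\ell^{G+1}/s,\qquad \int K_\gamma(z)\,d\gamma\le C\ell^{G+1}/s. \tag{3}$$

For a law $\nu$ of one observation, let $h_\nu$ be the measure $(\sqrt{d\nu}-\sqrt{d\mathsf P})^2$. Its total mass is the squared Hellinger distance $H^2(\nu,\mathsf P)$. For any set $E$, the triangle inequality gives $(\sqrt{\nu(E)}-\sqrt{\mathsf P(E)})^2\le h_\nu(E)$, and hence

$$\tfrac12\mathsf P(E)-h_\nu(E)\le\nu(E)\le2\mathsf P(E)+2h_\nu(E). \tag{4}$$

Sets and functions on the cube are applied to an observation through $g_\eta(X)$.

**Definition 4.2 (Local Leakage).** *Let $\nu$ be the law under $Q_\eta$ of $O_1$ given $O_2,\dots,O_n$. Put*
$$\Lambda(\eta,\gamma)=n\,\mathbb E_{Q_\eta}\int K_\gamma\,dh_\nu .$$

Thus $\Lambda$ measures what the first stage reveals about observations that could share a leaf with $\gamma$. It is zero for fixed groups.

In the next two lemmas $(\eta,\gamma)$ is regular and $Q=Q_\eta$. The $w_i'$ are the weights of the forest grown on the first $n$ observations, with $w_i'=0$ for $i>n$.

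**Lemma 4.1.** *There are constants $C_1\ge1$ and $\kappa\in(0,1]$, with $\kappa$ depending only on $(\alpha,\pi,G,C_0)$, for which the following holds. Let $U=\{d\le C_1v\}$ and $A=\{i:Z_i\in U\}$. There is an event determined by $Z_1,\dots,Z_N$, of $Q$-probability at least $1-2\Lambda-N^{-4}$, on which*
$$\sum_{i\notin A}w_i\le N^{-4},\qquad \sum_iw_i|Z_i-\gamma|\le Cv^\kappa$$
*for all values of the training observations. The same holds for $w'$, with an event determined by $Z_1,\dots,Z_n$. Only part 1 of Definition 4.1 is needed.*

*Proof.* See Appendix A.1. □

**Lemma 4.2.** *Draw $(Z_i,O_i)_{i\le n}$ from $Q$. Keep the $Z_i$, and redraw the $O_i$ with $i\in A$ independently from $\mathsf P(\cdot\mid g_\eta(X)=Z_i)$. The resulting law $\tilde Q$ is within $\sqrt{8C_1\Lambda}$ of the original law in total variation.*

*Proof.* See Appendix A.2. □

This comparison is joint with the distant observations, which may be far from i.i.d. under $Q$. That matters because the splits depend on them.

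**Lemma 4.3.** *Let $t_S$ be elements of a Euclidean space, indexed by the $s$-subsets of $[N]$. Let $\bar t_B$ be their average over $S\subset B$.*

*(a) If $B$ is a uniformly random $n$-subset, then*
$$\mathbb E_B\|\bar t_B-\bar t_{[N]}\|^2\le\frac{rs}{n(n-s)}\operatorname{avg}_S\|t_S\|^2 .$$

*(b) Suppose each $t_S$, $S\subset[n]$, is a function of independent variables indexed by $S$. Then the Hoeffding components of $\bar t_{[n]}$ of order at least $j$ have total second moment at most $(s/n)^j\operatorname{avg}_{S\subset[n]}\mathbb E\|t_S\|^2$.*

*Proof.* See Appendix A.3. □

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. If $1_{\mathcal R}\Lambda(\hat\eta,\hat\gamma)\to0$ in probability, then the forest is conditionally normal at $\hat\gamma$. If also $\beta>1/(1+2\kappa)$, this remains true with $\theta_{\hat\eta}(\hat\gamma)$ in place of $\bar\theta$.*

*Proof.* See Appendix A.4. □

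### 4.3 Groups Learned by an Arbitrary Algorithm

The cube holds about $s$ disjoint leaves, and the information used by the first stage must be shared among them. This leads to the main result.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold. Let $\mathcal I_N$ be the mutual information between $\hat\eta$ and the sample. Let $\hat\gamma=g_{\hat\eta}(X_0)$, where $X_0$ is an independent draw of the covariates. Then*
$$\mathbb E\big[1_{\mathcal R}\Lambda(\hat\eta,\hat\gamma)\big]\le C\,\mathcal I_N\,\ell^{3G+2}/s .$$
*Consequently, the conclusions of Theorem 4.1 hold whenever $\mathcal I_N=o(s/\log^{3G+2}N)$.*

*Proof.* See Appendix A.5. □

If $\hat\eta$ can be stored in $b$ bits, then $\mathcal I_N\le b\log2$. The condition therefore holds for any group map with $o(s/\log^{3G+3}N)$ parameters of $O(\log N)$ bits each, however they were fitted and tuned. This includes PLS, sparse indices and neural networks of that size.

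### 4.4 Groups Learned by Partial Least Squares

For PLS one can work at a fixed individual and without rounding. Let $\tilde Y_i$ be the outcome vector used in the first stage, of fixed dimension. It may equal $Y_i$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. Let $\hat\eta=\sum_i\psi(O_i)$, and let $\hat\gamma$ be any function of $\hat\eta$. The conclusions of Theorem 4.1 hold in each of the following cases.*

*(a) $\mathsf P$ and $D$ are fixed. The law of $(X,\tilde Y)$ has a nonzero absolutely continuous part and a finite moment of some order above four. The vector $\psi$ lists the monomials of degree one and two in $(X,\tilde Y)$.*

*(b) $\psi=X\tilde Y^T$, and $D\le s^{1-\epsilon}$ for some $\epsilon>0$. The vector $X$ has bounded sub-Gaussian norm and $\mathbb EXX^T\succeq cI$. Each moment of $\tilde Y$ is bounded in $N$. Finally, $\tilde Y=Y^\circ+\zeta$, where $\zeta\sim\mathcal N(0,\sigma_0^2I)$ is independent of $(X,Y^\circ)$ and $\sigma_0>0$ is fixed.*

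*Proof.* See Appendix A.6. □

In (a), all PLS weights are functions of $\hat\eta$. No ellipticity, index model or eigenvalue gap is needed. In (b), the leading PLS weight vector is the leading left singular vector of $\hat\eta$, when the variables are centered at known means.

Let $\mu(\eta,\gamma)$ and $\Sigma(\eta,\gamma)$ be the mean and the Hájek covariance of the forest grown with the fixed map $g_\eta$ on a fresh sample of size $N$.

**Corollary 4.1.** *In case (a) of Theorem 4.3, conditional normality also holds with $\mu(\hat\eta,\hat\gamma)$ and $\Sigma(\hat\eta,\hat\gamma)$ in place of $\bar\theta$ and $\hat\Sigma$, for every $\beta\in(0,1)$. Under Assumptions 4.1 and 4.2, the same is true when $\hat\eta$ and $\hat\gamma$ are nonrandom.*

*Proof.* See Appendix A.7. □

The nonrandom case is (1). The other case is (1) for groups estimated on the same sample.

### 4.5 Sharpness

**Theorem 4.4.** *Let $G=M=1$, and let $X\sim\mathcal N(0,I_D)$ and $Y\sim\mathcal N(0,1)$ be independent. Put $\hat u=\sum_iX_iY_i$, and let*
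$$\hat\eta=\hat u/|\hat u|\quad\text{or}\quad\hat\eta=\operatorname{sign}(\hat u)/\sqrt D,\qquad g_\eta(x)=1/(1+e^{-\eta^Tx}).$$
*Take any rule that satisfies Assumptions 4.1 and 4.2 and uses the data only through the $Z_i$ and $Y_i$. If $D\le N$ and $D/s\to\infty$, then*
$$|\mathcal F|/\hat\Sigma^{1/2}\to\infty\quad\text{and}\quad|\mathcal F|/\Sigma^{1/2}\to\infty$$
*in probability. This holds at every fixed $\gamma\in(0,1)\setminus\{1/2\}$, and at $\hat\gamma=g_{\hat\eta}(X_0)$.*

*Proof.* See Appendix A.8. □

Here $\theta_\eta=\bar\theta=\mu=0$, and each $(\eta,\gamma)$ is regular for $C_0$ large enough in terms of $\gamma$. The sign version has $\mathcal I_N\le D\log2$, so Theorem 4.2 is sharp up to its logarithmic factor. The first version is one-component PLS, so the exponent in Theorem 4.3(b) is sharp too.

## 5 Estimation and Inference

The procedure is to learn the groups on the full sample, grow the forest on the same sample, and compute (2). The confidence ellipsoid at level $1-a$ is
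$$\{t\in\mathbb R^M:(\mathcal F-t)^T\hat\Sigma^{-1}(\mathcal F-t)\le\chi^2_{M,1-a}\}.$$
Suppose the hypotheses of Theorem 4.2 (with its information condition) or of Theorem 4.3 hold, and $\mathbb P(\mathcal R)\to1$. Then the probability that the ellipsoid covers $\bar\theta$, given $(\hat\eta,\hat\gamma)$, tends to $1-a$ in probability.

The same is true for the group effect $\theta_{\hat\eta}(\hat\gamma)$ when $\beta>1/(1+2\kappa)$. As with fixed groups, $\kappa$ can be small, so this last statement may need $\beta$ close to one.

## 6 Conclusion

Under the conditions of Section 4.1, an honest forest tolerates substantial reuse of the data by its first stage. Up to logarithms, the tolerable number of bits is the subsample size.

Several questions remain open. I have not determined the exact logarithmic factor. For an arbitrary first stage the guarantee concerns a random individual, and fixed individuals require a separate bound on the local leakage. I treat policy effects through transformed outcomes, and do not cover within-leaf differences of means, finitely many trees, or growing $G$ and $M$.

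## A Appendix

### A.1 Lemma 4.1

*Proof.* Write $|R|$ for the volume of a box $R$.

**Step 1: counts.** Divide the indices into two halves. Let $\nu_i$ be the law under $Q$ of $O_i$ given the preceding observations in its half. Each half has at most $n$ elements, and $\nu\mapsto\int K_\gamma\,dh_\nu$ is convex. Exchangeability and Jensen's inequality therefore give $\mathbb E\int K_\gamma\,dh_{\nu_i}\le\Lambda/n$. Hence $\sum_i\int K_\gamma\,dh_{\nu_i}\le1$ outside an event of probability at most $2\Lambda$.

If $R\ni\gamma$, then $d\le|R|$ on $R$, so $1\le K_\gamma\cdot(1+|R|/v)$ there. Outside the exceptional event,
$$\sum_ih_{\nu_i}(R)\le1+|R|/v\quad\text{for all boxes }R\ni\gamma. \tag{5}$$

A grid box is a closed box in the cube with corners in $N^{-1}\mathbb Z^G$. There are at most $(N+1)^{2G}$ of them. For a grid box $R$, let $N_R=\#\{i:Z_i\in R\}$ and $p_R=\sum_i\nu_i(R)$.

An indicator $J$ with conditional mean $p$ satisfies $\mathbb E\,e^{tJ-(e^t-1)p}\le1$ conditionally. Iterate this within each half with $t=\pm1$, and apply Markov's inequality and a union bound. With probability at least $1-N^{-4}$,
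$$p_R/2-C\ell\le N_R\le2p_R+C\ell\quad\text{for all grid boxes.} \tag{6}$$

Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). So, given the $Z_i$, all but a fraction $N^{-4}$ of the possible estimation samples have counts that satisfy (6), with $\lfloor s/2\rfloor N_R/N$ in place of $p_R$.

If $R\ni\gamma$, at least a fraction $1/C_0$ of each side of $R$ lies within $1/C_0$ of the corresponding coordinate of $\gamma$. Hence $\mathsf P(R)\ge C_0^{-G-1}|R|$. Every box can be approximated by a grid box from outside, and by a possibly empty one within its interior, with volume error at most $2G/N$.

Let $m(\cdot)$ count estimation observations in a set. Combine (4), (5) and the two versions of (6), and use $1/v=o(N)$. For all but a fraction $N^{-4}$ of estimation samples, and all boxes $R'\subset R$ with $\gamma\in R$,
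$$m(\operatorname{int}R)\ge c_1s|R|-C\ell,\qquad m(R')\le C_2s|R'|+o(1)\,s|R|+C\ell. \tag{7}$$
Here $c_1$ and $C_2$ depend only on $C_0$ and $G$. This property involves only the $Z_i$, and it defines the event in the lemma.

**Step 2: the path to $\gamma$.** Fix a subsample satisfying (7). Take $C_1$ large, and let $R\ni\gamma$ be a node with $|R|\ge C_1v$. It holds at least $c_1s|R|/2\ge2k$ estimation observations, so it is split. For either child $R'$,
$$\alpha c_1s|R|/2\le m(R')\le C_2s|R'|+\alpha c_1s|R|/4 .$$
Both children thus have volume at least $\alpha'|R|$, where $\alpha'=\min\{1/2,\alpha c_1/(4C_2)\}$.

The leaf of $\gamma$ has volume below $C_1v$, so it lies in $U$. This proves the first bound.

The first $t=\lfloor\log(C_1v)/\log\alpha'\rfloor$ nodes on the path have volume at least $C_1v$. At each of them, any given side shrinks to at most $1-\alpha'$ times its length with conditional probability at least $\pi/G$. The expected diameter of the leaf is therefore at most
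$$G(1-\pi\alpha'/G)^t\le Cv^\kappa,\qquad \kappa=\frac{\log(1-\pi\alpha'/G)}{\log\alpha'} .$$
The exceptional subsamples add $O(N^{-4})$, which proves the second bound. The argument for $w'$ is the same, using the first $n$ observations. □

### A.2 Lemma 4.2

*Proof.* For any law $Q'$ on a finite product of spaces, and any product law $P'=\otimes_iP'_i$,
$$H^2(Q',P')\le2\sum_iH^2(Q',Q'_{-i}\otimes P'_i), \tag{8}$$
where $Q'_{-i}$ is the marginal without coordinate $i$.

To see this, suppose first that the spaces are finite and $P'$ has full support. Let $f=dQ'/dP'$, take expectations under $P'$, and let $\mathbb E_i$ integrate out coordinate $i$. Since $\mathbb E\sqrt f\le1$, the Efron–Stein inequality gives
$$H^2(Q',P')=2(1-\mathbb E\sqrt f)\le2\operatorname{Var}\sqrt f\le2\sum_i\mathbb E\big(\sqrt f-\sqrt{\mathbb E_if}\big)^2 .$$
This is (8). Continuity removes the support condition. The general case follows because $H^2$ is the increasing limit of its values on refining finite product partitions.

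Let $\mathcal G$ be generated by $Z_1,\dots,Z_n$ and the $O_i$ with $i\le n$, $i\notin A$. The laws $Q$ and $\tilde Q$ agree on $\mathcal G$. Apply (8) conditionally on $\mathcal G$ and use exchangeability. With $\nu$ as in Definition 4.2,
$$H^2(Q,\tilde Q)\le2n\,\mathbb E_Q\Big[1\{Z_1\in U\}\,H^2\big(\nu(\cdot\mid Z_1),\mathsf P(\cdot\mid Z_1)\big)\Big].$$

For unit vectors $x,y$ in a Hilbert space and $a,b\ge0$,
$$a\|x-y\|\le\|ax-by\|+|a-b|\le2\|ax-by\| .$$
Let $a^2,b^2$ be densities of the group value under $\nu$ and $\mathsf P$. Let $x,y$ be the root densities of the two conditional laws. Squaring and integrating over $U$ gives
$$H^2(Q,\tilde Q)\le8n\,\mathbb E_Q\,h_\nu(U)\le8C_1\Lambda,$$
because $K_\gamma\ge1/C_1$ on $U$. Total variation is at most $H$. □

### A.3 Lemma 4.3

*Proof.* (a) Delete uniformly chosen indices one at a time. The averages over the remaining set form a martingale.

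Consider a step from a set $B$ of size $b$. Let $S$ be a uniform $s$-subset of $B$, and put $p=s/b$. Then
$$\bar t_{B\setminus\{i\}}-\bar t_B=-(1-p)^{-1}\,\mathbb E_S\big[t_S\,(1\{i\in S\}-p)\big].$$
The covariance matrix of the indicators $1\{i\in S\}$ has operator norm $p(1-p)b/(b-1)$. Hence
$$\frac1b\sum_{i\in B}\|\bar t_{B\setminus\{i\}}-\bar t_B\|^2\le\frac{s}{(b-s)(b-1)}\,\mathbb E_S\|t_S\|^2 .$$
Average over $B$ and sum over $b=n+1,\dots,N$.

(b) The Hoeffding component $t_{S,J}$ of $t_S$ indexed by a set $J$ vanishes unless $J\subset S$. At most a fraction $(s/n)^{|J|}$ of the subsamples contain $J$. By Cauchy–Schwarz,
$$\mathbb E\|\operatorname{avg}_St_{S,J}\|^2\le(s/n)^{|J|}\operatorname{avg}_S\mathbb E\|t_{S,J}\|^2 .$$
Sum over $|J|\ge j$ and use orthogonality. □

### A.4 Theorem 4.1

*Proof.* If a regular pair exists, then $\mathbb E|Y|^2\le C$, so $\mathbb P(\max_i|Y_i|>N)\le C/N$. It therefore suffices to prove $\Delta\to0$ along every sequence of regular pairs for which
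$$\Lambda+Q(\max_i|Y_i|>N)\to0 .$$
Fix such a sequence and drop $\eta$ from the notation. Put
$$\varepsilon_i=Y_i-\theta(Z_i),\qquad\tau^2=\frac{s}{N\ell^G}.$$
On arrays $a=(a_i)_{i\le N}$ of vectors, use the Euclidean norm $\|a\|^2=|\sum_ia_i|^2+\sum_i|a_i|^2$. The array $a=(w_i\varepsilon_i)$ has sum $\mathcal F-\bar\theta$. By Lemma 4.2, statements in probability about the first $n$ observations transfer between $Q$ and $\tilde Q$.

**Step 1: localization.** Let $a^{(1)}=(w_i\varepsilon_i1\{i\in A\})$. By Lemma 4.1, $\|a-a^{(1)}\|=O_Q(N^{-3})$. By (4),
$$\mathbb E_Q|A|\le2N\mathsf P(U)+4C_1\Lambda\le C\tau^{-2}. \tag{9}$$
Under $\tilde Q$, each local $|\varepsilon_i|^2$ has bounded mean given $\mathcal G$. Hence $\sum_{i\in A,\,i\le n}|\varepsilon_i|^2=O_Q(\tau^{-2})$. By exchangeability the same holds for the last $n$ indices. Thus $\sum_{i\in A}|\varepsilon_i|^2=O_Q(\tau^{-2})$.

**Step 2: removing $r$ observations.** Let $t_S=(w_i(S)\varepsilon_i1\{i\in A\})_{i\le N}$. Then $a^{(1)}=\bar t_{[N]}$, and
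$$\|t_S\|^2\le2\sum_{i\in A}w_i(S)|\varepsilon_i|^2. \tag{10}$$
Since $w_i\le s/N$, Step 1 gives $\operatorname{avg}_S\|t_S\|^2=O_Q(\ell^G)$.

Let $a^{(2)}=\bar t_{[n]}=(w_i'\varepsilon_i1\{i\in A\})$. By exchangeability, $[n]$ may be replaced by a random $n$-subset without changing the law of $\|a^{(1)}-a^{(2)}\|$. Lemma 4.3(a) gives
$$\|a^{(1)}-a^{(2)}\|^2=O_Q(rs\ell^G/N^2)=O_Q(\tau^2/\ell).$$

**Step 3: linearization.** Work under $\tilde Q$ given $\mathcal G$. The observations with $i\in A$, $i\le n$, are independent, and their $\varepsilon_i$ have mean zero and covariance $V(Z_i)$.

A tree gives weight to $i$ only when $i\in S^{est}$. So, given the group values, $w_i(S)$ does not depend on $O_i$. By (10), the conditional mean of $\|t_S\|^2$ is therefore bounded.

Put $\bar w_i=1\{i\in A\}\,\mathbb E_{\tilde Q}[w_i'\mid\mathcal G]$. For $i,j\in A\cap[n]$,
$$\mathbb E_{\tilde Q}[w_i'\varepsilon_i\mid\mathcal G,O_j]=1\{i=j\}\,\bar w_i\varepsilon_i .$$
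Thus $a^{(2)}$ has conditional mean zero and first-order Hoeffding component $a^{(3)}=(\bar w_i\varepsilon_i)$. Lemma 4.3(b) gives $\|a^{(2)}-a^{(3)}\|=O_Q(s/N)$. As $s/N=o(\tau)$, the three steps give
$$\|a-a^{(3)}\|=o_Q(\tau). \tag{11}$$

**Step 4: normal limit.** Put $\sigma^2=\sum_i\bar w_i^2$ and $\Gamma=\sum_i\bar w_i^2V(Z_i)$, so that $c\sigma^2I\preceq\Gamma\preceq C\sigma^2I$.

Lemma 4.1 holds for all values of the training observations. Hence $\sum_i\bar w_i\ge1/2$ with probability tending to one, and then $\sigma^2\ge1/(4|A|)$. By (9), $\tau/\sigma=O_Q(1)$. Since $\bar w_i\le s/n$,
$$\sigma^{-2-\delta}\sum_i\bar w_i^{2+\delta}\le\Big(\frac{s}{n\sigma}\Big)^\delta=o_Q(1).$$

Conditionally on $\mathcal G$, apply Lyapunov's theorem to the sum. To the sum of outer products, apply entrywise the inequality $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ with $p=1+\delta/2$. It holds for independent centered variables and $1\le p\le2$ (von Bahr and Esseen, 1965). This gives
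$$\Gamma^{-1/2}\sum_ia_i^{(3)}\xrightarrow{d}\mathcal N(0,I),\qquad\sum_ia_i^{(3)}a_i^{(3)T}=\Gamma+o_Q(\sigma^2). \tag{12}$$
By (11), $\Gamma^{-1/2}(\mathcal F-\bar\theta)\xrightarrow{d}\mathcal N(0,I)$. In particular $|\mathcal F-\bar\theta|^2=O_Q(s/N)$, because $\sigma^2\le s/n$.

**Step 5: studentization.** Let $\hat a_i=w_i(Y_i-\mathcal F)$. By Lemma 4.1 and the Lipschitz condition,
$$\sum_i|\hat a_i-a_i|^2\le\frac sN\sum_iw_i|\theta(Z_i)-\mathcal F|^2=O_Q\Big(\frac sN\Big(v^\kappa+\frac sN\Big)\Big)=o_Q(\tau^2). \tag{13}$$
Now (11)–(13) and Cauchy–Schwarz give $\hat\Sigma=\Gamma+o_Q(\sigma^2)$. Hence $\hat\Sigma^{-1/2}(\mathcal F-\bar\theta)\xrightarrow{d}\mathcal N(0,I)$. Weak convergence to $\Phi$ is uniform over convex sets (Ranga Rao, 1962), so $\Delta\to0$.

Finally, $|\bar\theta-\theta(\gamma)|=O_Q(v^\kappa)$ and $\hat\Sigma^{-1/2}=O_Q(1/\tau)$. When $\beta>1/(1+2\kappa)$ we have $v^\kappa=o(\tau)$, which proves the second claim. □

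### A.5 Theorem 4.2

*Proof.* Let $\iota_j$ be the mutual information between $O_1$ and $(\hat\eta,O_2,\dots,O_j)$. It is nondecreasing in $j$. Independence, symmetry and the chain rule give $\sum_{j=1}^N\iota_j=\mathcal I_N$. Hence $\iota_n\le\mathcal I_N/r$.

The squared Hellinger distance is at most the Kullback–Leibler divergence, so
$$\mathbb E\,H^2(\nu,\mathsf P)\le\mathbb E\,\mathrm{KL}(\nu\,\|\,\mathsf P)=\iota_n .$$

The law $\nu$ does not depend on the test point. If $\eta$ belongs to some regular pair, then $g_\eta(X_0)$ has density at most $C_0$. Integrate over $X_0$ first and use (3):
$$\mathbb E[1_{\mathcal R}\Lambda]\le Cn\,\frac{\ell^{G+1}}s\,\iota_n\le C\,\frac{\ell^{3G+2}}s\,\mathcal I_N .$$
Markov's inequality and Theorem 4.1 complete the proof. □

### A.6 Theorem 4.3

*Proof.* Let $q$ be the dimension of $\psi$, and put $\Psi=(\mathbb E|\psi|^p)^{2/p}$. In case (a), choose $p>2$ with $\Psi<\infty$. In case (b), choose $p>\max\{2,2/\epsilon\}$; Cauchy–Schwarz then gives $\Psi\le CD$. In both cases,
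$$\Psi\,s^{2/p-1}\ell^{3G+2}\to0. \tag{14}$$

**Step 1: smoothing by the last $r$ observations.** I claim that the law of $\sum_{i>n}\psi(O_i)$, apart from a part of mass $e_N\le Ce^{-cr}$, is a mixture of densities $f_\omega$ satisfying
$$\|f_\omega^{1/p}(\cdot-y)-f_\omega^{1/p}\|_p\le C|y|/\sqrt r\quad\text{for all }y\in\mathbb R^q. \tag{15}$$

*Case (a).* Let $q_0=\dim(X,\tilde Y)$. The sum of $\psi$ over $q_0+1$ observations is a polynomial map. Its image has nonempty interior, since every sample mean and every positive definite sample covariance can occur. By Sard's theorem its derivative is surjective somewhere, and hence almost everywhere. So the law of this sum has a nonzero absolutely continuous part.

The convolution of two bounded integrable functions is continuous. The law of a sum of $2q_0+2$ terms therefore dominates $c\varphi$, where $\varphi$ is a translated and rescaled density proportional to $e^{-1/(1-|x|^2)}1\{|x|<1\}$. The score $\nabla\log\varphi$ has mean zero and all moments under $\varphi$.

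Divide the last $r$ observations into blocks of that length. Represent each block sum as a draw from $\varphi$ with probability $c$, and from another law otherwise. Outside an event of probability $Ce^{-cr}$, at least $j=\lfloor c'r\rfloor$ blocks are of the first type. We may thus take $f_\omega=\varphi^{*j}(\cdot-\omega)$, where $\omega$ is the sum of the remaining terms.

The score of $\varphi^{*j}$ is the conditional mean, given the sum, of the average of the $j$ individual scores. By the Jensen and Marcinkiewicz–Zygmund inequalities, its $L^p$ norm is at most $Cj^{-1/2}$. Hence $\|\nabla(f_\omega+b)^{1/p}\|_p\le Cr^{-1/2}$ for every $b>0$. Integrating along a segment and letting $b\to0$ gives (15).

*Case (b).* Let $\omega=(X_i,Y_i^\circ)_{i>n}$. An $r\times D$ matrix with independent isotropic sub-Gaussian rows has least singular value at least $\sqrt r-C\sqrt D-t$, with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Apply this to the whitened $X_i$. Since $D=o(r)$, we get $\sum_{i>n}X_iX_i^T\succeq crI$ outside an event of probability $2e^{-cr}$.

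Given such $\omega$, the sum is Gaussian with covariance at least $c\sigma_0^2rI$. Its score in direction $y$ has $L^p$ norm at most $C|y|/\sqrt r$. This gives (15).

**Step 2: the leakage.** Write $\hat\gamma=\gamma(\hat\eta)$. Let $k_\eta(O)=K_{\gamma(\eta)}(g_\eta(X))$ if $(\eta,\gamma(\eta))$ is regular, and $k_\eta=0$ otherwise. Then $0\le k_\eta\le1$, and (3) gives $\int k_\eta\,d\mathsf P\le C\ell^{G+1}/s$ for every $\eta$.

Let $\mathbb P_1$ be the law of $(\hat\eta,O_1,\dots,O_n)$. Let $\mathbb P_0$ be the law of this vector when $\hat\eta$ is computed with an independent copy $O_1'$ in place of $O_1$. The two laws give $(\hat\eta,O_2,\dots,O_n)$ the same distribution. The conditional law of $O_1$ is $\nu$ under $\mathbb P_1$ and $\mathsf P$ under $\mathbb P_0$. Therefore
$$\mathbb E[1_{\mathcal R}\Lambda]=n\int k_\eta(o_1)\big(\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_0}\big)^2 .$$

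Put $T=\sum_{i=2}^n\psi(O_i)$ and
$$F_1(\eta)=f_\omega(\eta-T-\psi(O_1)),\qquad F_0(\eta)=f_\omega(\eta-T-\psi(O_1')).$$
Joint convexity of $(\sqrt x-\sqrt y)^2$ gives
$$\mathbb E[1_{\mathcal R}\Lambda]\le n\,\mathbb E\int k_\eta(O_1)\big(\sqrt{F_1}-\sqrt{F_0}\big)^2d\eta+2ne_N. \tag{16}$$

For $x,y\ge0$ and $0<t\le1$,
$$(\sqrt x-\sqrt y)^2\le t^2y+C_p\,t^{2-p}\,|x^{1/p}-y^{1/p}|^p. \tag{17}$$
To check this, note that $y=0$ is immediate. By homogeneity take $y=1$, and assume $|\sqrt x-1|>t$. If $x\le4$, use $|x^{1/p}-1|\ge c|\sqrt x-1|$. If $x>4$, use $(x^{1/p}-1)^p\ge cx$.

Insert (17) in (16). In the first term, $F_0$ is a density independent of $O_1$, so $k_\eta(O_1)$ can be integrated first. In the second term, use $k_\eta\le1$ and (15). The result is
$$\mathbb E[1_{\mathcal R}\Lambda]\le Cn\big\{t^2\ell^{G+1}/s+t^{2-p}(\Psi/r)^{p/2}\big\}+o(1).$$
Take $t^2=\Psi s^{2/p}/r$, which is at most one by (14). The bound becomes $C\Psi s^{2/p-1}\ell^{3G+2}+o(1)$. This tends to zero, and Theorem 4.1 applies. □

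### A.7 Corollary 4.1

*Proof.* **Step 1: fixed groups.** Fix a regular pair and let the data be i.i.d. Put
$$u(z)=\mathbb E[w_1'\mid Z_1=z],\qquad\Gamma_0=n\,\mathbb E[u(Z_1)^2V(Z_1)],\qquad b_S=\sum_iw_i(S)\{\theta(Z_i)-\theta(\gamma)\}.$$
Lemma 4.1 with $\Lambda=0$ gives $\mathbb E|b_S|^2\le Cv^\kappa$ and $n\,\mathbb E[u(Z_1)1\{Z_1\in U\}]\ge1/2$. By Cauchy–Schwarz,
$$\operatorname{tr}\Gamma_0\ge c/(n\mathsf P(U))\ge c\tau^2 .$$
Also $\Gamma_0\succeq c(\operatorname{tr}\Gamma_0)I$.

Let $T_S=\sum_iw_i(S)Y_i$ with $1\in S$. By definition, $\Sigma=(s^2/N)\operatorname{Var}\mathbb E[T_S\mid O_1]$. Honesty gives $\mu=\theta(\gamma)+\mathbb Eb_S$ and
$$\mathbb E[T_S\mid O_1]-\mu=\frac nsu(Z_1)\varepsilon_1+\big(\mathbb E[b_S\mid O_1]-\mathbb Eb_S\big).$$
By Hoeffding orthogonality, the last term has second moment at most $Cv^\kappa/s$. Since $v^\kappa s/N=o(\tau^2)$, it follows that $\Sigma=\Gamma_0+o(\operatorname{tr}\Gamma_0)$.

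Let $a_i'=w_i'\varepsilon_i$, $a_i^0=u(Z_i)\varepsilon_i$ for $i\le n$, and $\bar\theta'=\sum_iw_i'\theta(Z_i)$. Apply Lemma 4.3(b) with $j=2$ as in Step 3 of Appendix A.4, and with $j=1$ to $b_S$. Together with the von Bahr–Esseen inequality, this gives
$$\mathbb E\sum_i|a_i'-a_i^0|^2\le C(s/n)^2,\qquad\mathbb E|\bar\theta'-\mu|^2\le Cv^\kappa s/n,$$
$$\mathbb E\Big|\sum_ia_i^0a_i^{0T}-\Gamma_0\Big|^{1+\delta/2}\le C(s/n)^\delta\operatorname{tr}\Gamma_0 .$$
By Markov's inequality, for some $c>0$,
$$\Big|\sum_ia_i'a_i'^T-\Gamma_0\Big|\le N^{-c}\operatorname{tr}\Gamma_0,\qquad|\bar\theta'-\mu|\le N^{-c}\tau \tag{18}$$
outside a set $E_\eta$ with $\mathsf P^n(E_\eta)\le CN^{-c}$. For irregular pairs put $E_\eta=\emptyset$.

**Step 2: learned groups.** In case (a), the local limit theorem for bounded densities gives $\sup\varphi^{*j}\le Cr^{-q/2}$. So, apart from mass $e_N$, the conditional law of $\hat\eta$ given $O_1,\dots,O_n$ has density at most $Cr^{-q/2}$. By Chebyshev's inequality, $\hat\eta$ lies within $\sqrt N\ell$ of its mean with probability tending to one. Integrating over this ball gives
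$$\mathbb P\big((O_1,\dots,O_n)\in E_{\hat\eta}\big)\le C(N\ell^2/r)^{q/2}N^{-c}+o(1)\to0 .$$
For nonrandom $\hat\eta$ this conclusion is immediate. So (18) fails on $\mathcal R$ with vanishing probability.

On $\mathcal R$, Steps 1, 2 and 5 of Appendix A.4 and Lemma 4.1 for $w'$ give $\sum_i|\hat a_i-a_i'|^2=o_{\mathbb P}(\tau^2)$. Lemma 4.3(a), applied to the bounded $b_S$, gives $|\bar\theta-\bar\theta'|^2=O_{\mathbb P}(rs/N^2)=o_{\mathbb P}(\tau^2)$.

Hence $\hat\Sigma=\Sigma+o_{\mathbb P}(\operatorname{tr}\Sigma)$ and $\Sigma^{-1/2}(\bar\theta-\mu)=o_{\mathbb P}(1)$ on $\mathcal R$, and $\Sigma$ has bounded condition number. By Markov's inequality, these errors are also negligible conditionally on $\hat\eta$, in probability. Slutsky's theorem completes the proof. □

### A.8 Theorem 4.4

*Proof.* **Step 1: an i.i.d. comparison model.** Let $\mathbf X$ be the $N\times D$ covariate matrix and $\mathbf Y$ the response vector. Put $y=\mathbf Y/|\mathbf Y|$ and $\zeta=\mathbf X^Ty$. Given $\mathbf Y$, the vector $\zeta$ is standard Gaussian and independent of $(I-yy^T)\mathbf X$. Both versions of $\hat\eta$ are unit vectors determined by $\zeta$. So, given $\mathbf Y$,
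$$\mathbf X\hat\eta=\lambda y+\xi,\qquad\lambda=\zeta^T\hat\eta,$$
where $\xi\sim\mathcal N(0,I-yy^T)$ is independent of $\lambda$.

The variable $\lambda$ equals $|\zeta|$ or $\|\zeta\|_1/\sqrt D$. In both cases it is log-concave, with variance bounded away from zero and infinity. Its density $f$ is therefore bounded uniformly in $D$. Put $\rho=\mathbb E\lambda/\sqrt N$, so that $\rho\asymp\sqrt{D/N}$ and $\rho\le1$.

Compare this with the model in which the scores are $L_i=\rho Y_i+\xi_i'$, with independent standard Gaussian $\xi_i'$. Given $\mathbf Y$, the score vector has the same representation, with $\lambda\sim\mathcal N(\rho|\mathbf Y|,1)$. The likelihood ratio of the actual law of scores and responses to the comparison law is thus
$$\sqrt{2\pi}\,f(\lambda)\exp\{(\lambda-\rho|\mathbf Y|)^2/2\},$$
where $\pi$ here is the numerical constant. Under the actual law,
$$\lambda-\rho|\mathbf Y|=(\lambda-\mathbb E\lambda)+\rho(\sqrt N-|\mathbf Y|)=O_{\mathbb P}(1).$$
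The ratio is therefore bounded in probability. Any event whose probability vanishes in the comparison model also has vanishing actual probability.

**Step 2: the forest in the comparison model.** There the pairs $(L_i,Y_i)$ are i.i.d., and
$$Y_i=bL_i+\varepsilon_i,\qquad b=\rho/(1+\rho^2),$$
with $\varepsilon_i$ centered, independent of $L_i$, and of variance at most one. The logistic transform of $L_i$ satisfies part 1 of Definition 4.1 at $\gamma$.

By Lemma 4.1 with $\Lambda=0$, the weight outside any fixed neighborhood of $\gamma$ is $O_{\mathbb P}(v^\kappa)$. Also $\max_iL_i^2=O_{\mathbb P}(\ell)$. With $z=\log\{\gamma/(1-\gamma)\}\ne0$, it follows that
$$\sum_iw_iL_i\to z,\qquad\sum_iw_iL_i^2\to z^2$$
in probability.

Honesty gives $\mathbb E\sum_iw_i\varepsilon_i^2\le1$ and $\mathbb E\sum_iw_i\varepsilon_i=0$. Lemma 4.3(b) with $j=1$ then gives $\sum_iw_i\varepsilon_i=O_{\mathbb P}(\sqrt{s/N})$. Consequently,
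$$\mathcal F=bz\,(1+o_{\mathbb P}(1))+O_{\mathbb P}(\sqrt{s/N}),\qquad\hat\Sigma\le\frac sN\sum_iw_iY_i^2=O_{\mathbb P}(s/N).$$

The fixed-group covariance satisfies $\Sigma\le(s/N)\operatorname{Var}T_S\le s/N$. Since $b\asymp\sqrt{D/N}$ and $D/s\to\infty$, both ratios in the theorem diverge in the comparison model. By Step 1 they diverge under the actual law.

Finally, $\hat\eta^TX_0$ is standard Gaussian and independent of the sample. The statement for $\hat\gamma=g_{\hat\eta}(X_0)$ follows by dominated convergence. □
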